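# AN EXACT ALGORITHM AND THE LOOK-AHEAD HORIZON FOR SEARCH AND STOP WITH RATIONAL DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An object lies in one of $m$ boxes, in box $i$ with probability $p_i$. Searching box $i$ costs $c_i>0$. If the object is there, the search succeeds with probability $\alpha_i$ and earns $R_i$. The searcher may stop at any time. We give an algorithm which, for all rational data, finds an exactly optimal action and compares the optimal risk with any given rational number. For fixed $m$ and fixed detection probabilities it runs in polynomial time. For $m\ge2$ and fixed rational $\alpha_i\in(0,1)$, we also determine, up to constants, how far one must look ahead to act optimally in every problem with positive priors and $L$-digit data. The answer is given by the continued fractions of the ratios $\log(1-\alpha_i)/\log(1-\alpha_j)$.

## 1. Introduction and Summary

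In the classical model of discrete search, one of $m$ boxes contains an object, box $i$ with prior probability $p_i$. Each search of box $i$ costs $c_i>0$ and detects the object, if it is there, with probability $\alpha_i$. Blackwell (see [8]) proved that the expected cost of finding the object is minimized by always searching a box with the largest current value of $\alpha_ip_i/c_i$. Matula [8] showed that eventual periodicity of this search depends on whether the ratios $\log(1-\alpha_i)/\log(1-\alpha_j)$ are rational.

Ross [10] added a reward $R_i$ for finding the object in box $i$, and the option of stopping. He proved that a box of largest index should be searched either now or never, but gave no general test for deciding which. He also showed that looking $m$ stages ahead need not be optimal and, for equal rewards, constructed strategies converging to an optimal one. Chew [4] proved that $m$-stage look-ahead is optimal in a model with an unsearchable location, under a restriction on the penalty for stopping.

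The optimal risk is easy to approximate. This does not give an optimal action, because two actions may be tied, or closer than any precision chosen in advance. As far as we know, no terminating procedure for the general problem has been given.

In this paper we give one for all rational data, with arbitrary rewards. For fixed $\alpha=(\alpha_1,\dots,\alpha_m)$ it runs in polynomial time (Theorem 6.1). We also find the correct replacement for $m$-stage look-ahead. Fix $m\ge2$ and rational $\alpha_i\in(0,1)$. Let $Q(x)$ be the least denominator exceeding $x$ among the continued fraction convergents of the irrational ratios above, and let $Q(x)=x$ if all the ratios are rational. The look-ahead $n^*(L)$ needed for all problems with positive priors and $L$-digit data satisfies

$$Q(L/C)/C\le n^*(L)\le C\,Q(CL)$$

for large $L$, where $C$ depends only on $\alpha$ (Theorem 6.2). For example, if $\alpha=(1/2,2/3)$, then linear look-ahead suffices if and only if $\log2/\log3$ has bounded partial quotients.

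The main difficulty is to bound from below the distance between a rational number and the expected cost of Blackwell's strategy. This cost is a sum of Hecke–Mahler series. Bugeaud and Laurent [3] proved transcendence for a single such series and found its irrationality exponent at reciprocals of integers. Luca, Ouaknine and Worrell [7] proved linear independence results for series with a common slope and applied them to a question from control theory. We borrow their idea of approximating by a periodic sequence and treating the mismatches as additional variables in the Subspace Theorem. Related ideas appear in [2], [5] and [9]. Here we must exclude cancellation among series with different slopes and bases, and we need a sharp bound that is uniform in the priors and costs.

The second section reduces the choice of an action to one comparison. The third section expands the cost of never stopping, and the fourth proves the required lower bound. The fifth section gives examples in which a long look-ahead fails. The final section contains the main theorems.

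## 2. Optimal Strategy

A strategy $\delta$ is a finite or infinite list of boxes, followed until the object is found or the list ends. Its risk $f(P,\delta)$, for the prior $P=(p_1,\dots,p_m)$, is expected cost minus expected reward. Let $f=f(P)$ be the minimal risk, and $f_n=f_n(P)$ the minimal risk with at most $n$ searches. Ross [10] showed that an optimal strategy exists and that

$$f(P)=\min\Big\{0,\ \min_i\big[c_i-\alpha_ip_iR_i+(1-\alpha_ip_i)f(T_iP)\big]\Big\},\tag{1}$$

where $T_iP$ is the posterior after an unsuccessful search of box $i$. An action (stopping, or searching a box) is *optimal* if it attains this minimum. A strategy that always takes optimal actions is optimal [10]. The same recursion gives $f_n$ from $f_{n-1}$, with $f_0=0$. The *$n$-stage look-ahead* stops if $f_n=0$, and otherwise takes any action attaining $f_n$.

All data are rational. The *height* $h(x)$ of a fraction $x=a/b$ in lowest terms is $\log\max(|a|,|b|)$. Thus $|x|\ge e^{-h(x)}$ if $x\ne0$. A problem has *size at most* $L$, where $L\ge1$, if every $p_i,c_i,R_i$ has height at most $L$. Unless otherwise stated, constants $C$ and implied constants depend only on $\alpha$. Taking a common denominator shows that a strategy with at most $n$ searches has risk of height $O(L+n)$.

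Until Section 6 we assume that all $p_i>0$, that all $\alpha_i>0$, and that some $\alpha_i<1$. Put

$$\beta_i=1-\alpha_i,\qquad a_i=\alpha_ip_i/c_i .$$

We call the $(k+1)$st search of box $i$ the *look* $(i,k)$. Its *level* is $a_i\beta_i^k$. In any strategy containing this look, the probability that it finds the object is $c_i$ times its level.

Blackwell's strategy $\delta_\infty$ makes the looks in order of nonincreasing level. Let $B$ be its expected cost. Its risk

$$F=B-\sum_ip_iR_i$$

is minimal among strategies that never stop, however ties are broken. Finally, put

$$W=\max_i|R_i|+\frac{\sum_jc_j}{\min_j\alpha_j},\qquad b_n=(\max_ia_i)(\max_i\beta_i)^{\lfloor n/m\rfloor},\qquad \varepsilon_n=W^2b_n .$$

Then $\varepsilon_n\le\exp(CL-n/C)$. Among the first $n+1$ looks of any strategy, one has level at most $b_n$.

**Lemma 2.1:** Let $\delta$ be optimal, either among all strategies or among those with a given bound on the number of searches.

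(a) Its levels are nonincreasing. Adjacent looks of equal level in different boxes may be exchanged without changing the risk.

(b) If $\delta$ is finite and has more than $n$ searches, it fails to find the object with probability at most $Wb_n$.

**Proof:** Suppose a look of level $x$ in box $i$ is followed by one of level $x'$ in box $j\neq i$. Exchanging them changes the risk by $c_ic_j(x-x')$; this is Lemma 5.1 of [10]. Part (a) follows.

For (b), let the last look be in box $i$, have level $x$, and be reached with probability $y$. Deleting it cannot help, so $c_iy\le c_ixR_i$. By (a), $x\le b_n$. Q.E.D.

**Lemma 2.2:** Let $F_n$ be the risk of $\delta_\infty$ cut off after $n$ searches.

(a) $|F_n-F|\le\varepsilon_n$, and hence $f_n\le F+\varepsilon_n$.

(b) Either $f=f_n$ or $f\ge F-\varepsilon_n$.

**Proof:** Searching the boxes cyclically has expected cost at most $\sum_jc_j/\min_j\alpha_j$. Hence, for every prior, the risk of Blackwell's strategy lies in $[-W,W]$.

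After $n$ searches of $\delta_\infty$, every remaining level is at most $b_n$. The probability that the object has not been found is therefore at most $b_n\sum_i c_i/\alpha_i\le Wb_n$. This gives (a).

If $f\ne f_n$, an optimal strategy has more than $n$ searches. If it is infinite, then $f=F$. If it is finite, continue it by Blackwell's rule. Lemma 2.1(b) then gives $F\le f+\varepsilon_n$. Q.E.D.

Let $n_0=O(L)$ be the least $n$ with $Wb_n<\min_ip_i$. Let $g$ be the least risk of a strategy that has at most $n_0$ searches and leaves some box unsearched. Then $g\le0$, and $g$ is rational of height $O(L)$.

An infinite strategy that omits a box has infinite risk. By Lemma 2.1(b), an optimal strategy (with or without a bound on its length) that omits a box therefore has at most $n_0$ searches. In particular its risk is at least $g$.

**Theorem 2.3:**

(a) If $F\le g$, it is optimal to search any box with maximal $a_i$.

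(b) If $F>g$, then $f=f_n$ whenever $\varepsilon_n<F-g$.

**Proof:** (a) If $f=F$, Blackwell's strategy is optimal. If $f<F\le g$, an optimal strategy omits no box, and Lemma 2.1(a) applies.

(b) Since $f\le g<F-\varepsilon_n$, this follows from Lemma 2.2(b). Q.E.D.

Call a pair $i<j$ *irrational* if $\beta_i,\beta_j>0$ and $\theta=\log\beta_i/\log\beta_j$ is irrational. This can be tested by factoring $\beta_i$ and $\beta_j$.

**Lemma 2.4:** If there is no irrational pair, then $f=\min(F,f_{n_1})$ for a computable $n_1=O(L)$.

**Proof:** Choose $\gamma$ and positive integers $d_i$ such that $\beta_i^{d_i}=\gamma$ whenever $\beta_i>0$. Put $x=\frac12\min_i a_i$, and let $n_1$ be least with $Wb_{n_1}\le\gamma x\min_ic_i$. It suffices to show that $f=F$ if some finite optimal strategy has more than $n_1$ searches.

By Lemma 2.1(b), such a strategy makes every look of level greater than $\gamma x$. So at one time it has made exactly the looks of level greater than $x$, and at a later time exactly those of level greater than $\gamma x$. The boxes with $\beta_i=0$ have been ruled out by the first time. Each other box is searched exactly $d_i$ times in between.

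The posterior $P'$ is therefore the same at both times. If $r$ is the risk of the intervening searches at $P'$, optimality gives $f(P')=r+\gamma f(P')$. Repeating these searches forever is thus optimal, and $f=F$. Q.E.D.

## 3. The Cost of Never Stopping

Break ties in $\delta_\infty$ in favor of the higher-numbered box. Let $E_i$ be its expected cost given that the object is in box $i$, so that $B=\sum_i p_iE_i$. For a pair $i<j$ write $X(k)=a_i\beta_i^k$ and $Y(l)=a_j\beta_j^l$, and set

$$G_{ij}=\sum_{X(k)\le Y(l)}X(k),\qquad H_{ij}=\sum_{X(k)>Y(l)}Y(l).\tag{2}$$

Both sums are over pairs of integers $k,l\ge0$.

**Lemma 3.1:**

$$p_iE_i=\frac{c_ip_i}{\alpha_i}+\sum_{j>i}c_ic_jG_{ij}+\sum_{j<i}c_ic_jH_{ji}.\tag{3}$$

**Proof:** If the object is in box $i$, that box is searched $1/\alpha_i$ times on average. The object is found at look $(i,k)$ with probability $c_ia_i\beta_i^k$, and in that event $c_j$ has been paid for each earlier look in box $j$. Q.E.D.

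When $\beta_i,\beta_j>0$, the inequality $X(k)\le Y(l)$ is equivalent to

$$l\le\theta k+\rho,\qquad\text{where }\ \rho=\frac{\log(a_i/a_j)}{\log\beta_j}=O(L).\tag{4}$$

For each irrational pair, choose a convergent $v/u$ of $\theta$ with $v\ge1$. Define $G^*_{ij}$ and $H^*_{ij}$ as in (2), but with condition (4) replaced by

$$l\le(v/u)k+\rho.\tag{5}$$

Substituting these sums in (3), for the irrational pairs only, defines $E_i^*$ and $B^*=\sum_i p_iE_i^*$.

Let $S$ be the set of primes occurring in the nonzero numbers among the $\alpha_i$ and $\beta_i$. An *$S$-integer* is a rational whose denominator has all its prime factors in $S$. An *$S$-unit* is a nonzero rational for which this holds for both numerator and denominator.

**Lemma 3.2:**

(a) For an irrational pair, $(1-\beta_i^u)G^*_{ij}/a_i$ and $(1-\beta_j^v)H^*_{ij}/a_j$ are $S$-integers of height $O(L+u)$.

(b) For any other pair, $G_{ij}$ and $H_{ij}$ are rationals of height $O(L)$, computable in time polynomial in $L$ for fixed $\alpha$.

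**Proof:** We have $G^*_{ij}/a_i=\sum_kn(k)\beta_i^k$, where $n(k)=\max(0,\lfloor vk/u+\rho\rfloor+1)$ for $k\ge0$. Put $n(k)=0$ for $k<0$. Multiplication by $1-\beta_i^u$ replaces $n(k)$ by $n(k)-n(k-u)$. These integers are $O(L+u)$, and they equal $v$ from some index $k_0=O(L+u)$ on. The tail is then $v\beta_i^{k_0}/\alpha_i$. This proves (a) for $G^*_{ij}$. The argument for $H^*_{ij}$ is the same, with coefficients $\max(0,\lceil(l-\rho)u/v\rceil)$.

If $\theta$ is rational, the same calculation with $v/u=\theta$ proves (b). The coefficients are found by comparing the rationals $X(k)$ and $Y(l)$. If $\beta_i\beta_j=0$, each sum consists of $O(L)$ nonzero terms and at most one geometric tail. Q.E.D.

The *wedge* $\mathcal W$ of an irrational pair is the set of integer points $(k,l)$, with $k,l\ge0$, at which exactly one of (4) and (5) holds. At these points the starred sums count the larger of $X(k),Y(l)$ instead of the smaller. Hence

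$$B^*-B=\sum_{\text{irrational pairs}}c_ic_j\sum_{(k,l)\in\mathcal W}|X(k)-Y(l)|.\tag{6}$$

Let $u'$ be the denominator of the next convergent, and put $\zeta=u\theta-v$ and $\ell_i=\log(1/\beta_i)$. Recall that $1/(2u')\le|\zeta|\le1/u'$.

**Lemma 3.3:** Put $t=ul-vk-u\rho$.

(a) The wedge is given by $0<t\le k\zeta$ if $\zeta>0$, and by $k\zeta<t\le0$ if $\zeta<0$. It is a disjoint union of *rays* $\{(k,l)+n(u,v):n=0,1,\dots\}$, one for each $t\in\mathbb Z-u\rho$ of the appropriate sign.

(b) On the wedge, $|t|\le k/u'$ and $|l-\theta k-\rho|\le k/u'$. The difference $X(k)-Y(l)$ does not change sign there, and it vanishes at most once.

(c) For sufficiently large $u'$ and all $K\ge0$,

$$\sum_{(k,l)\in\mathcal W,\ k\ge K}\big(X(k)+Y(l)\big)\le Ca_i\exp\big(-K(\ell_i-C/u')\big).$$

**Proof:** Conditions (4) and (5) read $t\le k\zeta$ and $t\le0$. Since $u$ and $v$ are coprime, (a) follows. Part (b) follows from (a), the identity $u(l-\theta k-\rho)=t-k\zeta$, and the irrationality of $\theta$.

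By (b), each $k$ occurs with at most $1+2k/u'\le e^{2k/u'}$ values of $l$, and for these $Y(l)\le X(k)e^{\ell_jk/u'}$. Summing a geometric series gives (c). Q.E.D.

## 4. A Separation Theorem

For $x\ge1$, let $Q(x)$ be the least number greater than $x$ that is the denominator of a convergent of $\theta$ for some irrational pair. If there is no irrational pair, put $Q(x)=x$.

We use the following consequence of the Subspace Theorem. For a nonzero integer $z$, let $[z]$ be its largest positive divisor having no prime factor in $S$.

**Theorem 4.1** (Evertse [6, Theorem 2], over $\mathbb Q$)**:** Given $S$, $n$ and $\epsilon>0$, there is $\kappa>0$ such that

$$|z_1+\dots+z_n|\,[z_1]\cdots[z_n]\ge\kappa\,(\max_i|z_i|)^{1-\epsilon}$$

for all integers $z_1,\dots,z_n$ with no vanishing nonempty subsum.

**Theorem 4.2:** Suppose there is an irrational pair. There is a constant $C$, depending only on $\alpha$, such that

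$$|B-r|\ge\exp\big(-C\,Q(CL)\big)$$

whenever the $p_i$, the $c_i$ and the rational $r$ have height at most $L$. In particular, $B$ is irrational.

**Proof:** Suppose not. Then for each $\nu=1,2,\dots$ there are data of height at most $L=L_\nu$ with

$$|B-r|<\exp\big(-\nu Q(\nu L)\big).\tag{7}$$

We suppress the index $\nu$ and pass freely to subsequences. Limits are taken as $\nu\to\infty$, and implied constants may depend on the sequence. "Pair" means irrational pair.

We shall record the sizes of the terms of (6) on a suitable logarithmic scale. Theorem 4.1 will force an additive structure on this set of sizes, and we shall see that the wedges cannot have that structure.

*Step 1. Choice of a scale $N$.* A *window* is a sequence of intervals $[N_1,N_2]\subset[\sqrt\nu L,\nu L]$, defined for infinitely many $\nu$, with $N_2/N_1\to\infty$. A pair is *absent* if none of these intervals contains a denominator of one of its convergents. Otherwise it is *present*. Choose a window with as many absent pairs as possible.

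For each present pair there is a constant $A$ such that, for large $\nu$, every subinterval $[z,Az]$ of $[N_1,N_2]$ contains one of its denominators. Otherwise we could extract a window with one more absent pair.

If all pairs are absent, put $N=Q(N_2)$. For each pair use the last convergent with $u\le N_2$. We may assume that one fixed pair has $u'=N$.

If some pair is present, put $N=\sqrt{N_1N_2}$. For an absent pair use the last convergent with $u\le N$. For a present pair, let $v_1/u_1$ and $v_2/u_2$ be the consecutive convergents with $u_1\le N<u_2$, and let $\zeta_1,\zeta_2$ be their errors. We shall use one of these two, to be specified in Step 5. Steps 2 and 3 hold for either choice.

For a present pair, the partial quotients of $\theta$ are at most $A$ over a range of indices extending without bound on both sides of these convergents. The continued fraction of $u_1/u_2$ reads these partial quotients backward, and that of $|\zeta_2/\zeta_1|$ reads them forward. Along a diagonal subsequence, both ratios therefore converge to infinite continued fractions. So we may assume that

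$$\frac{\ell_iu_1}N\to\sigma_1,\qquad\frac{\ell_iu_2}N\to\sigma_2,\qquad\Big|\frac{\zeta_2}{\zeta_1}\Big|\to\eta,\tag{8}$$

where the limits are positive and finite, and $\sigma_1/\sigma_2$ is irrational.

In all cases $L=o(N)$ and $N\le Q(\nu L)$, so (7) gives $|B-r|<e^{-\nu N}$. Every pair has $u'\ge N$. Absent pairs have $u=o(N)$, while for present pairs $u/N$ has a positive finite limit.

*Step 2. The items and their depths.* We divide the right side of (6) into positive *items*. For a present pair, each nonzero summand $c_ic_j|X(k)-Y(l)|$ is an item. For an absent pair, the sum over each ray is an item. If $(k,l)$ is the first point of the ray, Lemma 3.3(b) shows that this sum is

$$c_ic_j\left|\frac{X(k)}{1-\beta_i^u}-\frac{Y(l)}{1-\beta_j^v}\right|>0 .$$

In both cases the item has the form $\Delta=\Delta^+-\Delta^-$, where each of $\Delta^\pm$ is an $S$-unit times a nonzero rational of height $o(N)$. Define its *depth* to be $k\ell_i/N$.

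For each fixed $K$, Lemma 3.3 gives three facts.

1. The number of items of depth at most $K$ is bounded. Indeed $|t|\le k/N$ is bounded, and for a present pair each ray has boundedly many points in this range.
2. For these items, $\Delta^\pm$ have height $O(N)$, and $-N^{-1}\log\Delta^\pm$ equals the depth plus $o(1)$.
3. The items of depth greater than $K$ have sum at most $e^{-KN+o(N)}$.

List the items as $\Delta_1,\Delta_2,\dots$ in order of depth. Along a diagonal subsequence, the depth of $\Delta_n$ converges to some $\tau_n\in[0,\infty]$ for every $n$. By the first fact, $\tau_n\to\infty$ as $n\to\infty$. Let $\mathcal T$ be the set of finite $\tau_n$. Every bounded part of $\mathcal T$ is finite.

List the numbers $\beta_i^u,\beta_j^v$ of all the pairs as $s_1,\dots,s_M$, and put $D=\prod_\mu(1-s_\mu)$. The limit $\omega_\mu=\lim(-N^{-1}\log s_\mu)$ is zero for an absent pair. For a present pair it is $\sigma_1$ or $\sigma_2$, according to the convergent used. Let $\Omega$ be the set of nonzero subset sums of $\omega_1,\dots,\omega_M$.

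*Step 3. For every sufficiently large $\tau\in\mathcal T$ there is $\omega\in\Omega$ with $\tau-\omega\in\mathcal T$.*

Put $y_0=D(B^*-r)$. By Lemma 3.2, $h(y_0)\le C_0N$ for a constant $C_0$, and the part of the denominator of $y_0$ prime to $S$ is $e^{o(N)}$. Fix $\tau\in\mathcal T$ with $\tau>2C_0$, and put $K=\tau+C_0+1$. By (6),

$$y_0-D\sum_n\Delta_n=D(B-r).$$

Retain the finitely many items with $\tau_n\le K$, and expand $D(\Delta_n^+-\Delta_n^-)$ completely. We obtain

$$|y_0+y_1+\dots+y_q|\le e^{-KN+o(N)},\tag{9}$$

where $q$ is fixed and each of $y_1,\dots,y_q$ has the form $\pm\Delta_n^\pm\prod_{\mu\in J}s_\mu$. The *order* of such a term $y$ is

$$\lim\big(-N^{-1}\log|y|\big)=\tau_n+\sum_{\mu\in J}\omega_\mu .$$

We may assume that the same subsums of (9) vanish for every $\nu$. If $y_0=0$, omit it.

Let $I$ be a nonempty collection of these terms with no vanishing subsum. Multiply them by their least common denominator, whose part prime to $S$ is $e^{o(N)}$. The resulting integers $z$ satisfy $|z|\le e^{O(N)}$. They have $[z]\le e^{o(N)}$, except that $[z]\le e^{C_0N+o(N)}$ for the one coming from $y_0$. Since $\epsilon$ in Theorem 4.1 is arbitrary,

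$$\Big|\sum_{y\in I}y\Big|\ge\max_{y\in I}|y|\cdot\begin{cases}e^{-o(N)}&\text{if }y_0\notin I,\\ e^{-C_0N-o(N)}&\text{if }y_0\in I.\end{cases}\tag{10}$$

Partition the terms of (9) into minimal vanishing blocks and a remainder, possibly empty, with no vanishing subsum. In a block, a term of least absolute value is the negative of the sum of the others, and (10) applies to those others. We conclude the following.

* In a block not containing $y_0$, all terms have the same order.
* In a block containing $y_0$, the other terms have order at most $2C_0<\tau$, because $|y_0|\ge e^{-C_0N}$.
* In the remainder, the terms other than $y_0$ have order at least $K-C_0>\tau$, by (9) and (10).

Thus those of $y_1,\dots,y_q$ that have order $\tau$ form a union of blocks, and their sum is zero.

Suppose that $\tau-\omega\notin\mathcal T$ for every $\omega\in\Omega$. Then the terms of order $\tau$ are exactly those with $\tau_n=\tau$ and $\omega_\mu=0$ for all $\mu\in J$. Their sum is

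$$-\prod_{\mu:\ \omega_\mu=0}(1-s_\mu)\ \sum_{n:\ \tau_n=\tau}\Delta_n<0 .$$

This contradiction proves the assertion of Step 3.

*Step 4. The case in which all pairs are absent.* Here $\Omega$ is empty, so Step 3 says that $\mathcal T$ is bounded. But the pair with $u'=N$ has $|\zeta|\ge1/(2N)$. For fixed $n$, it has at least $n$ rays with $|t|\le n$. Since $u$ and $\rho$ are $o(N)$, Lemma 3.3(a) shows that each of these starts at some $k\le2nN+o(N)$. Hence every $\tau_n$ is finite. As $\tau_n\to\infty$, the set $\mathcal T$ is unbounded, a contradiction.

*Step 5. The case in which some pair is present.* We first choose the convergents, using only the limits (8).

Take a basis over $\mathbb Q$ for the span of the numbers $\sigma_1,\sigma_2$ of all present pairs. For each such pair, let $w_1,w_2\in\mathbb Q^d$ be the coordinate vectors of $\sigma_1,\sigma_2$. They are linearly independent, because $\sigma_1/\sigma_2$ is irrational. Put

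$$\xi=\eta w_1+w_2\in\mathbb R^d .$$

The linear form whose coefficients are the basis numbers takes the value $\eta\sigma_1+\sigma_2>0$ at $\xi$. The vectors $\xi$ of the present pairs therefore generate a pointed polyhedral cone. Choose a *distinguished pair* whose vector $\xi_0$ spans an extreme ray of this cone.

There is a linear form $\lambda$ on $\mathbb R^d$ with $\lambda(\xi_0)=0$ and with $\lambda(\xi)<0$ for every $\xi$ not parallel to $\xi_0$. If $\xi$ is parallel to $\xi_0$, its $w_1$ is not. After a small perturbation among the forms vanishing at $\xi_0$, we may thus assume $\lambda(w_1)\ne0$ for all such pairs.

Since $\eta>0$, every present pair now has $\lambda(w_1)<0$ or $\lambda(w_2)<0$. Use a convergent for which this value is negative. Regard $\lambda$ as a $\mathbb Q$-linear function on the span of the $\sigma$'s, and extend it $\mathbb Q$-linearly to $\mathbb R$. Then $\lambda$ is negative on the finite set $\Omega$.

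By repeated use of Step 3, every element of $\mathcal T$ is an element of a fixed finite set plus a sum of elements of $\Omega$. Consequently

$$\{\tau\in\mathcal T:\lambda(\tau)\ge-K\}\ \text{ is finite for every }K.\tag{11}$$

We show that the distinguished pair violates (11). Introduce coordinates $(x,y)$ by

$$(k,l)=(0,\rho)+x(u_1,v_1)+y(u_2,v_2).$$

Consecutive convergents give a basis of $\mathbb Z^2$. So the integer points $(k,l)$ correspond to $(x,y)\in z+\mathbb Z^2$ for some $z\in[0,1)^2$, and we may assume that $z\to z^*$. Since $\zeta_1$ and $\zeta_2$ have opposite signs, the line $l=\theta k+\rho$ becomes $x=|\zeta_2/\zeta_1|\,y$. The line $l=(v/u)k+\rho$ becomes a coordinate axis. Let $\Gamma$ be the open cone in the positive quadrant between that axis and the line $x=\eta y$.

Fix integers $x',y'$ such that $(x,y)=z^*+(x',y')$ lies in $\Gamma$. For large $\nu$, the integer point with coordinates $z+(x',y')$ lies strictly between the two lines. Its $k$ is of order $N$, so its $l$ is positive. It therefore gives an item, whose depth tends to

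$$\tau=b+x'\sigma_1+y'\sigma_2,\qquad\text{where }b=z_1^*\sigma_1+z_2^*\sigma_2 .$$

The position of this item in the list is bounded, so $\tau\in\mathcal T$. Since $\lambda(\sigma_2)=-\eta\lambda(\sigma_1)$,

$$\lambda(\tau)=\lambda(b)+(x'-\eta y')\lambda(\sigma_1).$$

For every large $y'$ we can choose $x'$ so that $(x,y)\in\Gamma$ and $|x-\eta y|\le2$. This gives infinitely many elements of $\mathcal T$ on which $\lambda$ is bounded, contrary to (11). Q.E.D.

**Corollary 4.3:** Let the problem have size at most $L$, and let $h(r)\le L$. Then either $|F-r|\ge\exp(-CQ(CL))$, or else $F=r$ and there is no irrational pair.

**Proof:** If there is an irrational pair, apply Theorem 4.2 to $r+\sum_i p_iR_i$. Otherwise $F-r$ is rational of height $O(L)$, by Lemmas 3.1 and 3.2(b). Q.E.D.

## 5. Counter-Examples

Let $m\ge2$. We give two families of problems with $f_n=0>f$ for large values of $n$. In each, the $n$-stage look-ahead stops although stopping is not optimal. All costs equal $1$.

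**Example 1:** *For large $k$ there is a problem of size $O(k)$ with $f_n=0>f$ for all $n\le k/2$.*

Number the boxes so that $\beta_1>0$. Put $\epsilon=\beta_1^k$ and $A=m/\min_i\alpha_i$. Let $p_1=1-\epsilon$ and $R_1=1/\alpha_1$. Give each other box prior $\epsilon/(m-1)$ and reward $R=k+2A+1$.

Consider searching box $1$ for $k$ stages and then all boxes cyclically. The conditional risk is at most $\epsilon A$ if the object is in box $1$, and at most $k+A-R$ otherwise. Hence $f\le-\epsilon<0$.

Given that the object is in box $1$, each search of that box exactly breaks even. So a strategy that searches only box $1$ has nonnegative risk. A strategy of at most $n$ searches that includes another box has risk at least $(1-\epsilon)\beta_1^n-\epsilon R$. This is positive for $n\le k/2$ and large $k$.

**Example 2:** *Suppose there is an irrational pair. For large $x$ there is a problem of size $O(x)$ with $f_n=0>f$ whenever $x+n<Q(x)/C$.*

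For each irrational pair use the last convergent with $u\le x$, so that $u'\ge Q(x)$. We first choose a prior for which every wedge begins far from the origin.

If $p_i$ is proportional to $e^{z_i}/\alpha_i$, then $u\rho=u(z_i-z_j)/\log\beta_j$. For $z$ uniform on $[0,1]^m$, the probability that this number is within $2\gamma$ of an integer is $O(\gamma)$, uniformly in $u\ge1$. So for a small $\gamma>0$ depending only on $\alpha$, some $z$ avoids this event for every pair. Round the $e^{z_i}$ to multiples of $1/\lceil Cx\rceil$, with $C$ large. We obtain a rational prior of height $O(x)$, with the $p_i$ bounded below, for which every $u\rho$ is at distance at least $\gamma$ from the integers.

Every point of a wedge now has $|t|\ge\gamma$, and hence $k\ge\gamma Q(x)$ by Lemma 3.3(b). Take $R_i=E_i^*$. These rewards have height $O(x)$ by Lemma 3.2. For large $x$, Lemma 3.3(c) gives

$$|E_i-R_i|\le e^{-Q(x)/C}.$$

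By (6), $f\le F=B-B^*<0$.

Let $\delta$ have at most $n$ searches, and let $y_i\le p_i$ be the probability that the object is in box $i$ and $\delta$ misses it. Follow $\delta$ by the whole sequence $\delta_\infty$, from its beginning. This strategy never stops, so

$$f(P,\delta)+\sum_iy_i(E_i-R_i)\ge F=\sum_ip_i(E_i-R_i).$$

Thus $f(P,\delta)\ge-e^{-Q(x)/C}$. But $f(P,\delta)$ is rational of height $O(x+n)$. It is therefore nonnegative when $x+n$ is less than a sufficiently small multiple of $Q(x)$.

## 6. Main Theorems

For an irrational pair, Baker's theory of linear forms in logarithms (see [1]) gives constants $C$ and $\kappa$ with $|u\theta-v|\ge u^{-\kappa}/C$ for all integers $u\ge1$ and $v$. Since $u'\le1/|u\theta-v|$ for consecutive convergents, there is $\kappa=\kappa(\alpha)\ge1$ with

$$x\le Q(x)\le Cx^\kappa .\tag{12}$$

**Theorem 6.1:** There is an algorithm which, given any rational prior, rational $c_i>0$, $\alpha_i\in[0,1]$ and $R_i$, and a rational $r$,

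(a) finds an optimal action, and

(b) decides whether $f(P)$ is less than, equal to, or greater than $r$.

In particular it decides whether stopping is optimal. For each fixed $m$ and $\alpha$, its running time is polynomial in the number of digits of the remaining input.

**Proof:** Let $L$ bound the size of the problem and the height of $r$. The posterior depends only on the number of searches made in each box. The recursion for $f_n$ therefore involves at most $(n+1)^m$ states, with values of height $O(L+n)$. For fixed $\alpha$, we can thus compute $f_n$ and an action attaining it in time polynomial in $L+n$. If $f=f_n$, this action is optimal.

Delete the boxes with $p_i=0$. If all remaining $\alpha_i$ equal $1$, then $f=f_m$. If some remaining $\alpha_i$ equals $0$, an optimal strategy is finite and reaches its last look with probability at least $p_i$. As in Lemma 2.1, each of its looks has a level $x$ with $x\max_j|R_j|\ge p_i$. There are $O(L)$ such looks, so $f=f_n$ for a computable $n=O(L)$. We may now make the assumptions of Section 2.

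We first compare $F$ with $r$. If there is no irrational pair, compute $F$ exactly by Lemmas 3.1 and 3.2. Otherwise compute $F_n$ for $n=1,2,\dots$ until $|F_n-r|>2\varepsilon_n$. By Lemma 2.2(a) and Corollary 4.3, this happens at some $n\le CQ(CL)$. Then $F-r$ has the sign of $F_n-r$, and $|F-r|>\varepsilon_n$. In either case we learn the sign of $F-r$. If it is nonzero, we also obtain an $n\le CQ(CL)$ with $\varepsilon_n<|F-r|$.

For (a), compute $g$ by running the recursion for $n_0$ stages with each box forbidden in turn. Compare $F$ with $g$ in the manner just described, and apply Theorem 2.3.

For (b) there are three cases. If $F<r$, then $f<r$. If $F>r$, take $n$ with $\varepsilon_n<F-r$. By Lemma 2.2(b), either $f=f_n$ or $f_n\ge f>r$, so $f-r$ has the sign of $f_n-r$. If $F=r$, there is no irrational pair, and Lemma 2.4 gives $f$ exactly.

The bound on the running time follows from (12). Q.E.D.

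After $t$ unsuccessful searches the problem has size $O(L+t)$. For fixed $\alpha$, the first $t$ actions of an exactly optimal strategy can therefore be computed in time polynomial in $L+t$.

Now fix $m\ge2$ and rational $\alpha_i\in(0,1)$. Let $n^*(L)$ be the least positive integer with the following property: for every problem of size at most $L$ with positive priors, and every $n\ge n^*(L)$, each action that the $n$-stage look-ahead can take at $P$ is optimal.

**Theorem 6.2:** There is a constant $C$, depending only on $\alpha$, such that

$$Q(L/C)/C\le n^*(L)\le C\,Q(CL)\qquad\text{for all }L\ge C .$$

In particular, $n^*(L)$ grows at least linearly and at most polynomially.

**Proof:** Let $n\ge CQ(CL)$ with $C$ large. We may assume $n\ge n_0$, and also $n\ge n_1$ if there is no irrational pair. By Corollary 4.3, either $\varepsilon_n<|F-g|$, or else $F=g$ and there is no irrational pair. Any action of the look-ahead begins a strategy of risk $f_n$, so it is optimal if $f=f_n$.

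If $F>g$, then $f=f_n$ by Theorem 2.3(b).

If $F=g$, then $f_n\le g=F$, and Lemma 2.4 gives $f=f_n$.

If $F<g$, then $f_n\le F+\varepsilon_n<g$. An optimal strategy of at most $n$ searches therefore omits no box. By Lemma 2.1(a) it begins with a box of maximal $a_i$. This action is optimal by Theorem 2.3(a), and the upper bound is proved.

For the lower bound, put $x=L/C_1$, with $C_1$ so large that the examples of Section 5 with parameter about $x$ have size at most $L$. Example 1 gives $n^*(L)\ge x/3$ for large $L$. Let $C_2$ be a sufficiently large constant. If $Q(x)\le C_2x$, this already gives $n^*(L)\ge Q(x)/C$. If $Q(x)>C_2x$, there is an irrational pair, and Example 2 gives the same bound. Q.E.D.

**Corollary 6.3:** Let $m=2$, and suppose $\theta=\log\beta_1/\log\beta_2$ is irrational, with irrationality exponent $\mu(\theta)$. Then

$$\limsup_{L\to\infty}\frac{\log n^*(L)}{\log L}=\mu(\theta)-1 .$$

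Moreover, $n^*(L)=O(L)$ if and only if $\theta$ has bounded partial quotients.

**Proof:** Let $u_k$ be the denominators of the convergents of $\theta$. Then $Q(x)=u_{k+1}$ on $[u_k,u_{k+1})$. We have $\mu(\theta)-1=\limsup\log u_{k+1}/\log u_k$, and the partial quotients are bounded exactly when $u_{k+1}/u_k$ is bounded. Now apply Theorem 6.2. Q.E.D.

These results have three limits. The constant in Theorem 4.2, and hence in the upper bounds above, is not effective, although the algorithm does not need to know it. The polynomial running time is for fixed $\alpha$; when $\alpha$ is part of the input we have proved only termination. Finally, the algorithm produces an optimal strategy one action at a time, and we have not shown how to decide in advance whether that strategy will ever stop.
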